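# Prescribing variable importance as a function of the correlation lengths in Matérn kriging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation lengths are commonly read as measures of variable importance. Ben Salem, Bachoc, Roustant, Gamboa and Tomaso justified this reading in the limits where a length tends to zero or to infinity. We show that, for unrestricted designs, it fails completely at finite lengths. We consider product Matérn kernels of half-integer smoothness $\nu\ge 3/2$ on the unit cube of dimension at least two. On any compact set of lengths, one noiseless data set can make the normalized derivative-based sensitivity indices of the predictor, the leave-one-out error and, up to an additive constant, the profile log-likelihood approximate three unrelated continuous functions. The data can be obtained from any smooth function and any initial design. It suffices to add clustered points and a perturbation that depends on one variable and is arbitrarily small in $H^r$, for any given $r<\nu+1/2$. This range of $r$ is optimal. We draw consequences for sequential designs and for the *Split-and-Doubt* algorithm.

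**Key words.** Variable selection, Gaussian process regression, Correlation lengths, Sensitivity analysis

**AMS subject classifications.** 62M30, 60G15, 41A05, 62L05

## 1. Introduction.

When a costly function is modeled by a Gaussian process with one correlation length per input, the fitted lengths are often used to rank the inputs. Those with long lengths are declared inactive and are set aside.

Ben Salem et al. [2] built their *Split-and-Doubt* algorithm on this rule and supported it with four propositions. These hold for finite designs, with no assumption on the spacing of the points. The first two state that the normalized derivative-based sensitivity index of an input, computed on the kriging predictor, tends to $0$ when its length tends to infinity and to $1$ when its length tends to zero. The other two state that, on designs with suitable replications, the likelihood and the leave-one-out criterion favor an infinite length for an inactive input. The algorithm, however, compares finite lengths with a finite threshold. One may therefore ask for a non-asymptotic version of these propositions: a monotonicity property, a bound on the index in terms of the lengths, or at least a bound valid at the estimated lengths.

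Several works point to difficulties with estimated lengths. Multimodal likelihoods are reported in [13, 8, 4]. The experiments of Paananen et al. [10] indicate that fitted lengths favor nonlinear inputs over equally relevant linear ones. Karvonen and Oates [6] prove, for Sobolev-type kernels with one length and a fixed variance, that the maximum likelihood estimate is infinite exactly for constant data. They also treat product kernels on Cartesian designs. The survey [3] lists selection theory for plain likelihood-based lengths as an open problem. To our knowledge, the functions of the lengths that can arise as sensitivity indices have not been determined, either alone or jointly with the estimation criteria.

In this paper, we determine them up to uniform approximation on compact sets. The setting is that of product Matérn kernels of half-integer smoothness $\nu\ge3/2$ in dimension at least two, which includes the Matérn 5/2 kernel used in [2]. The normalized indices, the leave-one-out error and the profile log-likelihood (up to a constant) can be prescribed independently of each other. This holds even if the unknown function depends on one variable only. It also holds arbitrarily close to any smooth function, for a Sobolev distance of any order below that of the reproducing kernel Hilbert space (RKHS). The designs we construct are strongly clustered and depend on the targets.

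Three ideas come from elsewhere. The use of commutators and polynomial approximation to steer a whole family of systems with one input is taken from ensemble control [7]. The fact that small-scale variation acts as observation noise is the classical nugget effect (see [12]). The Baire argument behind Proposition 4.1 is standard for universal families [5].

Section 2 fixes the setting and recalls the results of [2]. Section 3 states the main theorem and its optimality. Section 4 deals with sequential designs. All proofs are gathered in Section 5, and Section 6 concludes.

## 2. General notations and background.

### 2.1. Kriging with product Matérn kernels.

Throughout, $\Omega=[0,1]^D$ with $D\ge2$, $q\ge1$ is an integer, and
$$\nu=q+\tfrac12,\qquad p=q+1=\nu+\tfrac12 .$$
Let $k$ be the Matérn correlation function with Fourier transform $c_q(1+\omega^2)^{-p}$, where $c_q$ is such that $k(0)=1$. For $q=2$, it is $k(h)=(1+|h|+h^2/3)e^{-|h|}$. Other conventions multiply all lengths by a constant. For $\theta\in(0,\infty)^D$, we set
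$$k_\theta(x,x')=\prod_{i=1}^D k\Big(\frac{x_i-x_i'}{\theta_i}\Big).$$

A data set $Z=(X,y)$ consists of a design $X$ of $n$ distinct points of $\Omega$ and of the responses $y=f(X)$. With $K_\theta=k_\theta(X,X)$, the predictor is $m_{\theta,Z}(x)=k_\theta(x,X)^\top K_\theta^{-1}y$. The likelihood and the profile likelihood are
$$l_Z(\theta,\sigma)=\frac{\exp\big(-y^\top K_\theta^{-1}y/(2\sigma^2)\big)}{(2\pi\sigma^2)^{n/2}\sqrt{\det K_\theta}},\qquad \bar l_Z(\theta)=\sup_{\sigma>0}l_Z(\theta,\sigma).$$
In [2], $\sigma$ is held fixed. If $Z\setminus x$ denotes the data without the point $x$, the leave-one-out error is
$$CV_Z(\theta)=\sum_{x\in X}\big(f(x)-m_{\theta,Z\setminus x}(x)\big)^2 .$$

### 2.2. Derivative-based global sensitivity measures (DGSM).

For a nonconstant function $g$, the DGSM [11] and their normalized versions are
$$\vartheta_i(g)=\int_\Omega(\partial_ig)^2,\qquad \widetilde\vartheta_i(g)=\frac{\vartheta_i(g)}{\sum_{l=1}^D\vartheta_l(g)}.$$
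The vector $\widetilde\vartheta(g)$ lies in the simplex $\Sigma=\{S\in[0,1]^D:\sum_iS_i=1\}$. We write $\widetilde\vartheta(\theta)$ for $\widetilde\vartheta(m_{\theta,Z})$.

### 2.3. Known limits.

Fix $i$, $\sigma$ and all the lengths except $\theta_i$. Call two distinct points *twins* if they differ only in coordinate $i$. For our kernels, Propositions 4.1 to 4.4 of [2] give the following.

- If $y$ is nonconstant and $X\subset(0,1)^D$ has no twins, then $\widetilde\vartheta_i(\theta)$ tends to $0$ as $\theta_i\to\infty$ and to $1$ as $\theta_i\to0$.
- If $f$ does not depend on $x_i$ and $X$ has a pair of twins, then $l_Z(\theta,\sigma)\to\infty$ as $\theta_i\to\infty$. If every point has a twin, then also $CV_Z(\theta)\to0$.

## 3. Variable importance at finite correlation lengths.

From now on, we fix a compact set $\Theta\subset(0,\infty)^D$ and two numbers $\sigma_0>0$ and $\theta^\circ>0$.

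### 3.1. Prescribing the indices and the estimation criteria.

**Theorem 3.1.** *Let $f_0\in C^\infty(\Omega)$, let $X_0\subset\Omega$ be finite, and let $0\le r<\nu+1/2$ and $\epsilon>0$. Consider continuous functions*
$$S:\Theta\to\Sigma,\qquad c:\Theta\to[0,\infty),\qquad \lambda:\Theta\to\mathbb R .$$
*There exist a finite design $X\supset X_0$, a function $\varphi\in C^\infty([0,1])$ with $\|\varphi\|_{H^r}<\epsilon$ and a constant $C_0$ with the following properties. The function $f(x)=f_0(x)+\varphi(x_D)$ agrees with $f_0$ on $X_0$, and the data $Z=(X,f(X))$ satisfy, for all $\theta\in\Theta$,*
$$\max_i|\widetilde\vartheta_i(\theta)-S_i(\theta)|<\epsilon,\tag{3.1}$$
$$|CV_Z(\theta)-c(\theta)|<\epsilon,\tag{3.2}$$
$$|\log\bar l_Z(\theta)-\lambda(\theta)-C_0|<\epsilon,\tag{3.3}$$
$$\log\bar l_Z(\theta)-\log l_Z(\theta,\sigma_0)<\epsilon\quad\text{if }\theta_D=\theta^\circ.\tag{3.4}$$
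*When $c=0$, one can require in addition that*
$$\sup_{x\in\Omega}|m_{\theta,Z}(x)-f_0(x)|<\epsilon\quad\text{for all }\theta\in\Theta.\tag{3.5}$$

*Remark on the variance.* Since $l_Z\le\bar l_Z$, inequalities (3.3) and (3.4) also prescribe the fixed-variance likelihood when $\theta_D$ is held fixed. Up to relabeling the inputs, this covers the setting of Section 2.3, where only one length varies.

*Remark on the design.* The inequalities are strict, so they survive small changes of $X$ and $\varphi$. Taking $X_0$ empty, we can thus ensure that $y$ is nonconstant and that $X$ lies in the open cube and has no twins. The first two limits of Section 2.3 then hold. If instead $f_0$ does not depend on $x_1$ and $X_0$ contains twins for $i=1$, the limit of the likelihood holds. In both cases the behavior on $\Theta$ remains arbitrary. We do not claim that every point can be given a twin. Finally, since $X_0$ is arbitrary, $X$ can fill $\Omega$ as finely as desired.

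*Remark on the estimators.* Given $\theta^{(1)},\theta^{(2)}\in\Theta$, take $\lambda(\theta)=-|\theta-\theta^{(1)}|$ and $c(\theta)=|\theta-\theta^{(2)}|$. The profile likelihood and cross-validation estimates over $\Theta$ are then close to $\theta^{(1)}$ and $\theta^{(2)}$, and $S$ is still free. Hence no nontrivial bound on the normalized indices in terms of the estimated lengths holds for all designs. By (3.5), the indices also remain arbitrary when the predictor is uniformly accurate and its leave-one-out error is negligible.

### 3.2. Example: reversing the expected behavior.

Let $D=2$, $\nu=5/2$ and $f_0(x)=\cos(2\pi x_2)$, the toy function of [2]. Fix $\theta_2=1$ and let $\theta_1$ range over $[10^{-3},10^3]$. Choose $r\in(5/2,3)$, so that $H^r\subset C^2$. Theorem 3.1 provides data from a function of $x_2$ alone, arbitrarily close to $f_0$ in $C^2$, with the following behavior up to an error $\epsilon$. As $\theta_1$ increases, $\widetilde\vartheta_1$ rises from $0$ to $1$, the log-likelihood decreases, and the leave-one-out error increases. Each trend is the opposite of the one suggested by Section 2.3.

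### 3.3. Optimality of the smoothness condition.

The next statement is a form of the classical convergence of kernel interpolants in their RKHS [14]. We record it because it shows that the range of $r$ cannot be enlarged.

**Proposition 3.2.** *Let $f_0\in C^\infty(\Omega)$ be nonconstant and let $\eta>0$. There exist $\epsilon>0$ and a finite $X_0$ such that, for every finite $X\supset X_0$ and every $\varphi$ with $\|\varphi\|_{H^{\nu+1/2}}<\epsilon$, the data from $f_0+\varphi(x_D)$ satisfy $|\widetilde\vartheta(\theta)-\widetilde\vartheta(f_0)|<\eta$ on $\Theta$. Thus Theorem 3.1 is false for $r=\nu+1/2$.*

For radial kernels, error estimates below the smoothness of the RKHS are known when the mesh ratio of the design is controlled [9]. Theorem 3.1 shows that, for our product kernels, a small fill distance alone is insufficient at every such order.

## 4. Consequences for sequential designs.

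### 4.1. One function and one sequence of points.

In Theorem 3.1, the function depends on the targets. This dependence can be removed.

**Proposition 4.1.** *Let $1\le r<\nu+1/2$. For every $g$ in a dense $G_\delta$ subset of $H^r(0,1)$, there is a sequence of distinct points, dense in $\Omega$, with the following property. For all $S,c,\lambda,\epsilon$ as in Theorem 3.1, the values of $f(x)=g(x_D)$ at the first $n$ points satisfy (3.1)–(3.4), with $C_0$ depending on $n$, for infinitely many $n$.*

Here $f$ has $D-1$ inactive variables and the design becomes dense. Consider the triple formed by the profile likelihood estimate, the cross-validation estimate and the normalized indices at the former. Every element of $\Theta\times\Theta\times\Sigma$ is one of its limit points.

### 4.2. The split and doubt steps.

The algorithm of [2] computes a maximizer $\widehat\theta$ of $l_Z(\cdot,\sigma_0)$ over a search space, here $\Theta$. It declares $x_j$ *minor* if $\widehat\theta_j\ge T$, where $T=20\min_l\widehat\theta_l$. It then maximizes the *doubt*
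$$\sum_{j\text{ minor}}\max(\theta_j^{-1}-T^{-1},0)$$
over the lengths accepted by a $\chi^2$ likelihood ratio test of fixed level. This step is meant to expose a wrong split.

**Proposition 4.2.** *Let $\theta^\star\in\Theta$ have no coordinate equal to $20\min_l\theta^\star_l$, and let $i$ be such that $\theta_i^\star>20\min_l\theta_l^\star$. For all $N\in\mathbb N$ and $\epsilon>0$, there exist an initial design and a function $f$ in the RKHS, with $\widetilde\vartheta_i(f)>1-\epsilon$, such that the following holds. After any further evaluations of $f$, at most $N$ in number, the variable $x_i$ is minor and the doubt vanishes on the whole acceptance region.*

The function and the initial design depend on $N$. The further points are arbitrary, so the conclusion does not depend on the sampling criterion or on how ties are broken.

## 5. Proofs.

All limits and bounds below are uniform in $\theta\in\Theta$. We use standard facts on RKHSs [1, 14], and we put
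$$t_i=c_q\theta_i^{-2\nu},\qquad \|g\|_*=\|g\|_\infty+\|\nabla g\|_{L^2}.$$

*The spaces.* The Fourier transform of $k(\cdot/\theta_i)$ is $t_i(\theta_i^{-2}+\omega^2)^{-p}$. Its RKHS on $[0,1]$ is $H^p(0,1)$, normed by the least norm of an extension to $\mathbb R$. If $g$ vanishes near $0$ and $1$, the extension by zero is optimal and
$$\|g\|_{\theta_i}^2=\frac1{c_q}\sum_{j=0}^p\binom pj\theta_i^{2j-1}\int_0^1(g^{(j)})^2.\tag{5.1}$$
The coefficient of the last term is $1/t_i$. Two such functions with disjoint supports are orthogonal.

The RKHS of $k_\theta$ on $\Omega$ is $\mathcal H=H^p(0,1)^{\otimes D}$, which contains $C^\infty(\Omega)$. Comparing Fourier transforms shows that its norms $\|\cdot\|_\theta$ are uniformly equivalent on $\Theta$, and that $\|g\|_{\theta'}/\|g\|_\theta\to1$ uniformly in $g\ne0$ as $\theta'\to\theta$.

For $\alpha\in\{0,\dots,q\}^D$, let $\delta_x^\alpha(g)=\partial^\alpha g(x)$, and identify the point $x$ with $\delta_x^0$. The map $x\mapsto\delta_x^\alpha\in\mathcal H^*$ is Hölder continuous. Hence $\mathcal H$ embeds compactly in $C^1(\Omega)$. In particular, a bounded family in $\mathcal H$ that tends to $0$ uniformly also tends to $0$ in $C^1$. Likewise, a bounded family in $H^p(0,1)$ that tends to $0$ uniformly tends to $0$ in $H^r$ for $r<p$. We identify $\varphi\in H^p(0,1)$ with the element $x\mapsto\varphi(x_D)$ of $\mathcal H$.

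For $\Lambda\subset\mathcal H^*$, let $P_\theta^\Lambda$ be the orthogonal projection onto the closed span of the representers of $\Lambda$. Thus $m_{\theta,Z}=P_\theta^Xf$. If $x'\in\Lambda$, then $g-P^\Lambda_\theta g$ vanishes at $x'$ and has norm at most $\|g\|_\theta$. Therefore
$$|g(x)-P_\theta^\Lambda g(x)|\le C\|g\|_\theta\,|x-x'|,\tag{5.2}$$
with $C$ independent of $\Lambda$.

*Hermite designs.* A *Hermite design* is a set of functionals $\delta_x^\alpha$ that contains $\delta_x^\beta$ whenever it contains $\delta_x^\alpha$ and $\beta\le\alpha$. The points $x$ involved are its *sites*. The *full jet* at $x$ is $\{\delta_x^\alpha:\alpha\in\{0,\dots,q\}^D\}$.

For a finite independent family of functionals, we define both likelihoods as in Section 2.1, with the Gram matrix in place of $K_\theta$. A change of basis that does not depend on $\theta$ multiplies both by the same constant. It therefore does not affect (3.3) and (3.4).

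*Noisy predictors.* A *frame* consists, in each direction $i$, of finitely many open intervals with disjoint closures in $(0,1)$, and of finitely many *nodes* inside these intervals. Let $V_i\subset H^p(0,1)$ be the space of functions that vanish outside the intervals and whose derivatives of order $0,\dots,q-1$ vanish at the nodes. Let $V=\bigotimes_iV_i$.

Take points $z_1,\dots,z_N$ all of whose coordinates are nodes, real numbers $b_j$, and variances $\tau_j(\theta)=\sum_ia_{ij}t_i$ with constants $a_{ij}\ge0$ and $a_{Dj}>0$. The associated *noisy predictor* is the minimizer over $m\in V$ of
$$\|m\|_\theta^2+\sum_{j=1}^N\frac{\big(\partial^{(q,\dots,q)}m(z_j)-b_j\big)^2}{\tau_j(\theta)}.\tag{5.3}$$

The proof of Theorem 3.1 rests on three lemmas, which are stated and proved after the main proofs. Lemma 5.1 gives noisy predictors with an arbitrary dependence on $\theta$. Lemma 5.2 imitates them with noiseless data. Lemma 5.3 adjusts the likelihood without disturbing the predictor.

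*Proof.* [**Proof of Theorem 3.1**]

*Step 1: the target predictor.* Let $\epsilon_1\in(0,1)$ be small in terms of $\epsilon$ and $\max c$. We use open boxes $B_0,\dots,B_D$ whose projections on each axis have disjoint closures in $(0,1)$. These closures avoid the coordinates of $X_0$. All sides are shorter than a number $\ell$, which is smaller than every length occurring in $\Theta$. By (5.2), we can choose $\ell$ so that
$$\|f_0-P_\theta^\Lambda f_0\|_\infty\le\epsilon_1\tag{5.4}$$
whenever $\Lambda$ contains a point within $\ell\sqrt D$ of each point of $\Omega$.

Lemma 5.1 attaches to $B_i$ functions $G_{i,\theta}$ supported in $\overline{B_i}$. Fix $B_0$ and the point $x_0=x_{B_0}$ of that lemma. For a number $A>0$, set
$$\chi_0(\theta)=-\frac{\sqrt{c(\theta)}}{G_{0,\theta}(x_0)},\qquad \chi_i(\theta)=\frac{A\sqrt{S_i(\theta)}}{\|\nabla G_{i,\theta}\|_{L^2}}\quad(i\ge1),\qquad M_\theta=\sum_{i=1}^D\chi_i(\theta)G_{i,\theta}.$$
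The supports are disjoint, so $\|\nabla M_\theta\|_{L^2}=A$ and $\widetilde\vartheta(M_\theta)=\sum_iS_i(\theta)\widetilde\vartheta(G_{i,\theta})$. Given $A$, we take each $B_i$, $i\ge1$, thin enough in direction $i$. Lemma 5.1 ii) then gives
$$|\widetilde\vartheta(M_\theta)-S(\theta)|\le\epsilon_1,\qquad \|M_\theta\|_\infty\le\epsilon_1.\tag{5.5}$$

Apply Lemma 5.1 iii) to each pair $(B_i,\chi_i)$, with enlargements small enough to keep the above conditions on the boxes, and unite the frames. By orthogonality, the noisy predictor of the union is the sum of the separate ones. We obtain a noisy predictor within $\epsilon_1/2$ of $\chi_0G_{0,\theta}+M_\theta$ in the norm $\|\cdot\|_*$.

*Step 2: noiseless observations.* Apply Lemma 5.2 to this noisy predictor, with $h$ small. It provides a Hermite design $\mathcal D$, points $x^{(1)},\dots,x^{(N)}$, and a function $\varphi_1$ with $\|\varphi_1\|_{H^r}<\epsilon/2$ and $\|\varphi_1\|_\infty\le\epsilon_1$. Put
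$$f_1=f_0+\varphi_1,\qquad \mathcal P=\{x_0,x^{(1)},\dots,x^{(N)}\},\qquad \Lambda=\mathcal D\cup\mathcal P,\qquad \Lambda^-=\Lambda\setminus\{x_0\}.$$
The function $P_\theta^{\Lambda^-}\varphi_1$ is within $\epsilon_1$ of $\chi_0G_{0,\theta}+M_\theta$ in $\|\cdot\|_*$, and (5.4) applies to $\Lambda^-$.

For $x\in\mathcal P$, let $e_x(\theta)=f_1(x)-P_\theta^{\Lambda\setminus\{x\}}f_1(x)$. The previous bounds give $|e_{x_0}-\sqrt c\,|\le3\epsilon_1$. As $h\to0$, the norm of $f_1$ stays bounded and $x^{(j)}$ tends to the site $z_j$. By (5.2), $e_{x^{(j)}}\to0$. Hence, for $\epsilon_1$ and $h$ small,
$$\Big|\sum_{x\in\mathcal P}e_x(\theta)^2-c(\theta)\Big|<\epsilon.\tag{5.6}$$

Fix a smooth function $\zeta_0$ with $\zeta_0(x_0)=1$, supported in a cube around $x_0$ that lies in $B_0$ and whose projections stay away from the nodes. By Lemma 5.1 iii), it can be chosen in terms of $B_0$ alone. It belongs to $V$ and, for small $h$, is annihilated by $\Lambda^-$. So $f_1-P^{\Lambda^-}_\theta f_1$ and $e_{x_0}\zeta_0$ agree on $\Lambda$, and
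$$P_\theta^\Lambda f_1=P_\theta^{\Lambda^-}f_0+P_\theta^{\Lambda^-}\varphi_1+e_{x_0}P^\Lambda_\theta\zeta_0 .$$
Projections do not increase $\|\cdot\|_\theta$. It follows that $\|\nabla(P^\Lambda_\theta f_1-M_\theta)\|_{L^2}\le C_1$, where $C_1$ depends on $f_0$, $c$ and $B_0$, but not on $A$ or on any later choice. We take $A$ large compared with $C_1$. By (5.5), the predictor $P_\theta^\Lambda f_1$ then satisfies (3.1).

When $c=0$, we omit $B_0$ and $x_0$ from the construction. Then (5.4) and (5.5) also give (3.5), provided $3\epsilon_1<\epsilon$.

*Step 3: finitely many observations.* Choose $z,z'\in(0,1)^D$ that differ only in the first coordinate and have no coordinate in the intervals of the frame. By separability and Lemma 5.2 i), there are increasing finite Hermite designs $\mathcal D_m\subset\mathcal D$ whose union has the same closed span as $\mathcal D$. We may assume that each contains $X_0$, the full jets at $z$ and $z'$, and a first derivative at each of its sites.

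For $\mathcal P'\subset\mathcal P$, we have
$$\|P_\theta^{\mathcal D\cup\mathcal P'}f_1-P_\theta^{\mathcal D_m\cup\mathcal P'}f_1\|_\theta^2=\|P_\theta^{\mathcal D\cup\mathcal P'}f_1\|^2_\theta-\|P_\theta^{\mathcal D_m\cup\mathcal P'}f_1\|_\theta^2 .$$
Each term on the right is the minimum of $\|\cdot\|_\theta^2$ over a fixed affine space, so it is continuous in $\theta$. The difference decreases to $0$, uniformly by Dini's theorem. We replace $\mathcal D$ by $\mathcal D_m$ with $m$ large. This preserves (3.1), (5.6) and, if relevant, (3.5).

*Step 4: the likelihood.* Apply Lemma 5.3 to $\Lambda=\mathcal D\cup\mathcal P$ and $f_1$, with a new small parameter $h$. It gives points $\mathcal P_h$ and a function $\varphi_2$ with $\|\varphi_2\|_{H^r}<\epsilon/2$. Set $\varphi=\varphi_1+\varphi_2$ and $f=f_0+\varphi$. Both $\varphi_1$ and $\varphi_2$ vanish on $X_0$. Add $\mathcal P_h$ to $\mathcal P$, and redefine the residuals $e_x$ with $f$ in place of $f_1$.

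As $h\to0$, the predictor and the old residuals converge to their previous values, by Lemma 5.3 ii). The residuals at the new points tend to $0$ by (5.2). So (3.1), (5.6) and, if relevant, (3.5) are preserved, while (3.3) and (3.4) now hold.

*Step 5: point evaluations.* Replace each $\delta_x^\alpha\in\mathcal D$ by the point $x+h'\alpha$, reversing the sign of $\alpha_i$ when $x_i=1$. Let $X$ be the union of these points and $\mathcal P$. It contains $X_0$.

Since $\mathcal D$ is a Hermite design, the new evaluations span the same space as the corresponding tensor divided differences. These converge in $\mathcal H^*$ to $\delta_x^\alpha/\alpha!$ as $h'\to0$. Hence the predictor, the residuals at the points of $\mathcal P$ and, up to a common constant factor, both likelihoods converge to those of Step 4. Each point of $X\setminus\mathcal P$ has another design point at distance $h'$, so its leave-one-out residual tends to $0$ by (5.2). Thus (5.6) yields (3.2), and all the claims hold for small $h'$. ■

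*Proof.* [**Proof of Proposition 3.2**] Let $g_m$ be bounded in $\mathcal H$, let $\theta^{(m)}\in\Theta$, and let $X_m$ be designs whose fill distance tends to $0$. The functions $g_m-P^{X_m}_{\theta^{(m)}}g_m$ are bounded in $\mathcal H$ and tend to $0$ uniformly, by (5.2). So they tend to $0$ in $C^1$. Consequently, if $X_0$ is fine enough and $\epsilon$ is small enough, all the predictors in the statement are arbitrarily close to $f_0$ in $C^1$. The map $\widetilde\vartheta$ is continuous at $f_0$ for this norm. ■

*Proof.* [**Proof of Proposition 4.1**] Choose a countable dense family of triples $(S,c,\lambda)$. Fix one triple, an integer $m\ge1$ and a finite set $X_0$ of rational points. Let $O$ be the set of $g\in H^r(0,1)$ for which some finite rational design $X\supset X_0$ satisfies (3.1)–(3.4) with $\epsilon=1/m$.

The set $O$ is open, because point evaluations are continuous on $H^r$. It is also dense: apply Theorem 3.1 to $f_0(x)=g(x_D)$ with $g$ smooth, and move $X\setminus X_0$ to nearby rational points. By Baire's theorem, the intersection of these countably many sets is a dense $G_\delta$.

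Let $g$ belong to it. List the pairs (triple, $m$) so that each appears infinitely often, and enumerate the rational points of $\Omega$. At stage $j$, append the first unused rational point, and then extend the design so that it satisfies the requirement of the $j$-th pair. This produces the sequence. ■

*Proof.* [**Proof of Proposition 4.2**] We may assume $\epsilon\le1$. Apply Theorem 3.1 with $\theta^\circ=\theta_D^\star$, with $S$ equal to the $i$-th unit vector, and with $\lambda(\theta)=-L|\theta-\theta^\star|$. Let $f=m_{\theta^\star,Z}$. This function generates the same data $Z$, and $\widetilde\vartheta_i(f)>1-\epsilon$. By (3.3) and (3.4),
$$\log l_Z(\theta,\sigma_0)-\log l_Z(\theta^\star,\sigma_0)\le3-L|\theta-\theta^\star| .$$

A new evaluation at $x$ multiplies the likelihood by a Gaussian density with variance $\sigma_0^2s_\theta^2$. Here $s_\theta$ is the supremum of $|g(x)|/\|g\|_\theta$ over the nonzero $g$ that vanish on the current design. Under $\theta^\star$, the predictor is $f$ itself, so the prediction error is zero. The left side above therefore increases by at most $\log(s_{\theta^\star}/s_\theta)$. By the equivalence of norms, this is at most a constant $C$ independent of the design.

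After at most $N$ evaluations, every maximizer and every accepted $\theta$ thus lies within $(CN+C')/L$ of $\theta^\star$. The constant $C'$ depends only on $D$ and on the level of the test. For $L$ large, the minor variables are those of $\theta^\star$, and each accepted $\theta$ satisfies $\theta_j>T$ for all minor $j$. ■

**Lemma 5.1.** *Let $B=\prod_iI_i$ be an open box with closure in $(0,1)^D$, whose sides are smaller than every length occurring in $\Theta$. There are functions $G_\theta$ supported in $\overline B$, continuous in $\theta$ for $\|\cdot\|_*$, and a point $x_B\in B$, such that:*

*i) $G_\theta(x_B)\ne0$ for all $\theta\in\Theta$;*

*ii) if the length of $I_i$ tends to $0$ and the other intervals are fixed, then $\widetilde\vartheta_i(G_\theta)\to1$ and $\|G_\theta\|_\infty/\|\nabla G_\theta\|_{L^2}\to0$;*

*iii) for every $\chi\in C(\Theta)$, the family $\chi(\theta)G_\theta$ is a limit in $\|\cdot\|_*$ of noisy predictors. Their frames have the intervals $I_1,\dots,I_{D-1}$ and an arbitrarily small enlargement of $I_D$. Their nodes avoid neighborhoods of the coordinates of $x_B$ that depend only on $B$.*

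*Proof.* For $i<D$, let $o_i$ be the midpoint of $I_i$. Let $o_D$ be the left endpoint of $I_D$. Let $\psi_i$ minimize the integral (5.1), taken over $I_i$, under two constraints. First, its derivatives of order $0,\dots,q$ at $o_i$ are $(0,\dots,0,1)$. Second, these derivatives vanish at the endpoints of $I_i$ other than $o_i$. Extend $\psi_i$ by zero. As $q\ge1$, the extension is in $H^1$. Set $G_\theta(x)=\prod_i\psi_i(x_i)$. This function is continuous in $\theta$, because the quadratic forms are coercive and depend continuously on $\theta$.

For $v>0$, we have $\psi_i(o_i+v)=v^q/q!+O(v^\nu)$. So i) holds with $x_B=o+v(1,\dots,1)$ and $v$ small. Next, $\vartheta_l(G_\theta)/\|G_\theta\|_{L^2}^2=\|\psi_l'\|^2_{L^2}/\|\psi_l\|_{L^2}^2$, and $\psi_l$ depends only on $I_l$ and $\theta_l$. Thus ii) follows from
$$\|\psi_i\|_{L^2}\le|I_i|\,\|\psi_i'\|_{L^2},\qquad \|\psi_i\|_\infty\le|I_i|^{1/2}\|\psi_i'\|_{L^2}.$$

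We turn to iii). Put $E(\theta)=\prod_{i<D}\|\psi_i\|^2_{\theta_i}$ and
$$\bar t_D=t_D,\qquad \bar t_i=t_D+t_i\ \ (i<D),\qquad \kappa_i=\frac{t_D}{E\,\bar t_i}.$$
The positive continuous functions $\kappa_1,\dots,\kappa_D$ separate the points of $\Theta$. Indeed, $\kappa_D/\kappa_i=1+(\theta_D/\theta_i)^{2\nu}$ for $i<D$, so they determine $\theta$ up to a common factor. Moreover, if $g\ne0$ is supported in $\overline{I_i}$, the derivative of (5.1) in $\theta_i$ is at least $c_q^{-1}(p\int g'^2-\theta_i^{-2}\int g^2)$, which is positive for $\theta_i>|I_i|$. Hence $E=1/\kappa_D$ is strictly increasing in the common factor.

Fix indices $i_1,\dots,i_N$, numbers $\eta_j>0$ and real numbers $w_j$. For $i<D$, use the single node $o_i$. In direction $D$, take
$$s_0<s_1<\dots<s_N=o_D,\qquad s_j-s_{j-1}=h_j=h^{N+1-j}.$$
Enlarge $I_D$ so that its left endpoint is $s_0$, and use the nodes $s_1,\dots,s_N$. With $\mu=(-1)^q/p$, set
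$$z_j=(o_1,\dots,o_{D-1},s_j),\qquad b_j=\mu^jw_j,\qquad \tau_j=\frac{h_j\,\bar t_{i_j}}{p^2\eta_j}.$$
The minimizer of (5.3) is a combination of the representers in $V$ of the observed derivatives. It therefore has the form $u(x_D)\prod_{i<D}\psi_i(x_i)$ with $u\in V_D$, and its squared norm is $E\|u\|_{\theta_D}^2$. Let $U_j=u^{(q)}(s_j)$, so that $U_0=0$. Given the $U_j$, the function $u$ minimizes (5.1) separately on each cell $[s_{j-1},s_j]$ and on $I_D$. In particular, $u=U_N\psi_D$ on $I_D$.

To compute the cost of a cell, consider functions $g$ on $[0,1]$ whose derivatives of order less than $q$ vanish at both ends, with $g^{(q)}(0)=U$ and $g^{(q)}(1)=U'$. For $(U,U')=(0,1)$, the minimizer of $\int(g^{(p)})^2$ is $g_0(s)=s^p(s-1)^q/q!$. Integration by parts gives
$$\int_0^1g_0^{(p)}g^{(p)}=g_0^{(p)}(1)U'-g_0^{(p)}(0)U=p^2(U'-\mu U).$$
By reflection, the minimum for general $(U,U')$ is $p^2(U^2-2\mu UU'+U'^2)$. After rescaling, the lower-order terms of (5.1) have relative size $O(h_j^2)$. The cost of cell $j$ is thus $p^2/(t_Dh_j)$ times a quadratic form whose coefficients tend to those of $U_{j-1}^2-2\mu U_{j-1}U_j+U_j^2$.

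Differentiate (5.3) in $U_j$ and multiply by $t_Dh_j/(2p^2E)$. The next cell, or $I_D$ if $j=N$, contributes coefficients of size $O(h)$. As $h\to0$, the linear system therefore converges to
$$U_j-\mu U_{j-1}+\eta_j\kappa_{i_j}(U_j-b_j)=0,\qquad j=1,\dots,N.$$
This system is triangular, with diagonal entries at least $1$. Hence $U_j\to\mu^j\xi_j$, where
$$\xi_0=0,\qquad \xi_j=\frac{\xi_{j-1}+\eta_j\kappa_{i_j}w_j}{1+\eta_j\kappa_{i_j}}.\tag{5.7}$$
On cell $j$, the same rescaling gives $u=O(h_j^q)$ and $u'=O(h_j^{q-1})$. So the noisy predictor converges in $\|\cdot\|_*$ to $\mu^N\xi_NG_\theta$.

It remains to prove that the functions $\xi_N$ are dense in $C(\Theta)$, since the factor $\mu^N$ can be absorbed in the $w_j$. A composition of steps (5.7) is a map $\xi\mapsto a\xi+b$ with $a,b\in C(\Theta)$. The uniform closure $\mathcal S$ of the set of such pairs $(a,b)$ is stable under composition. Let $\mathcal R$ be the set of $b$ such that the translation by $b$ belongs to $\mathcal S$.

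The set $\mathcal R$ is closed and stable under addition. Multiplying all the $w_j$ by a real number multiplies $b$ by that number and leaves $a$ unchanged, so $\mathcal R$ is a linear space. One step with $w=1/\eta$ and $\eta\to0$ shows that $\kappa_i\in\mathcal R$. Now let $b\in\mathcal R$. Translate by $-b/\eta$, apply one step with $w=0$, and translate by $b/\eta$. The result is
$$\xi\mapsto\frac{\xi+\kappa_ib}{1+\eta\kappa_i},$$
and letting $\eta\to0$ gives $\kappa_ib\in\mathcal R$. So $\mathcal R$ contains the algebra generated by the $\kappa_i$, which separates points and vanishes nowhere. By the Stone–Weierstrass theorem, $\mathcal R=C(\Theta)$. ■

**Lemma 5.2.** *Let $m^*_\theta$ be the noisy predictor defined by (5.3). For small $h>0$, there are a Hermite design $\mathcal D$, distinct points $x^{(1)},\dots,x^{(N)}$ that are not sites of $\mathcal D$, and a smooth function $\varphi$ supported in the intervals of direction $D$, such that:*

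*i) $\mathcal D$ annihilates $V$ and contains a first derivative at each of its sites. It contains the points $z_j$, and the full jet at every point with no coordinate in the intervals of the frame;*

*ii) as $h\to0$, $x^{(j)}\to z_j$, and $\varphi$ stays bounded in $H^p$ and tends to $0$ uniformly;*

*iii) $P_\theta^{\mathcal D\cup\{x^{(1)},\dots,x^{(N)}\}}\varphi\to m_\theta^*$ in $C^1(\Omega)$.*

*Proof.* Let $\rho=h^{\nu/(qD)}$. Since $\nu<2q\le qD$, we have $h=o(\rho)$. Set
$$x^{(j)}=z_j+j\rho\,(1,\dots,1),\qquad d_j=(j^q/q!)^D .$$
In direction $i$, call *holes* the open intervals with centers $x_i^{(j)}$ and half-widths $r_{ij}h$. The constants $r_{ij}\ge0$ are chosen below, with $r_{Dj}>0$, and there is no hole when $r_{ij}=0$. For small $h$, the holes have disjoint closures, lie in the intervals of the frame and contain no node. The hole around $x_i^{(j)}$ contains no $x_i^{(l)}$ with $l\neq j$. Let $W_i\subset V_i$ be the space of functions that vanish outside the holes.

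Let $\mathcal D$ consist of the functionals $\delta_x^\alpha$ that satisfy both conditions below:

- no coordinate of $x$ lies in a hole;
- for some $i$, either $x_i$ lies outside the intervals, or $x_i$ is a node and $\alpha_i<q$.

This is a Hermite design satisfying i). A first derivative is available in any direction other than $i$.

The representers of $\mathcal D$ span a dense subspace of the sum, over $i$, of the tensor products with $V_i^\perp$ in position $i$ and $W_l^\perp$ in each position $l\ne i$. Let $k_i,v_i,w_i$ be the reproducing kernels of $H^p(0,1)$, $V_i$ and $W_i$. Split each factor of $\mathcal H$ as $V_i^\perp\oplus(V_i\ominus W_i)\oplus W_i$. The above sum consists of the blocks with no factor $W_l$ and at least one factor $V_i^\perp$. Hence the space $\mathcal N$ of functions annihilated by $\mathcal D$ has the kernel
$$\prod_i(v_i-w_i)+\Big[\prod_ik_i-\prod_i(k_i-w_i)\Big].\tag{5.8}$$
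The two terms are kernels of orthogonal subspaces. Evaluate them at $(\cdot,x^{(j)})$ and divide by $d_jh^\nu=((j\rho)^q/q!)^D$. Call the resulting functions $g_j$ and $n_j$.

For $g\in V_i$ and a node $o$, Taylor's formula gives
$$g(o+j\rho)=\frac{(j\rho)^q}{q!}g^{(q)}(o)+O(\rho^\nu\|g\|_{\theta_i}).$$
Rescaling (5.1) gives $\sup|w_i|=O(h^{2\nu})$ and
$$w_i(x_i^{(j)},x_i^{(j)})=c'\,t_i\,(r_{ij}h)^{2\nu}(1+o(1)),$$
where $c'>0$ depends only on $q$. In particular, $\|w_i(\cdot,x_i^{(j)})\|_{\theta_i}=O(\rho^{qD})=o(\rho^q)$. Therefore $g_j$ converges in $\mathcal H$ to the representer $g_j^*$, in $V$, of $m\mapsto\partial^{(q,\dots,q)}m(z_j)$.

For $j\ne l$, every $w_i(x_i^{(j)},x_i^{(l)})$ vanishes, so $\langle n_j,n_l\rangle_\theta=0$. Choose $r_{ij}^{2\nu}=d_j^2a_{ij}/c'$. Then
$$\|n_j\|_\theta^2=\frac{1-\prod_i\big(1-w_i(x_i^{(j)},x_i^{(j)})\big)}{d_j^2h^{2\nu}}\longrightarrow\tau_j(\theta).$$
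Also $\|n_j\|_\infty=O(h^\nu)$, so $n_j\to0$ in $C^1$.

Take $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=1$, and set
$$\varphi(s)=\sum_jb_jd_jh^\nu\,\zeta\Big(\frac{s-x_D^{(j)}}{r_{Dj}h}\Big).$$
Since $2\nu=2p-1$, statement ii) holds. Since $\varphi\in W_D$, the function $\varphi(x_D)$ belongs to $\mathcal N$, and $\langle\varphi,g_j+n_j\rangle_\theta=b_j$. The projection in iii) is therefore $\sum_j(\Gamma^{-1}b)_j(g_j+n_j)$, where $\Gamma$ is the Gram matrix of the $g_j+n_j$. We have shown that
$$\Gamma\to\Gamma^*=\big(\langle g_j^*,g_l^*\rangle_\theta\big)_{j,l}+\operatorname{diag}(\tau_j),$$
which is positive definite. The projection thus converges in $C^1$ to $\sum_j((\Gamma^*)^{-1}b)_j\,g_j^*$. This is the minimizer of (5.3). ■

**Lemma 5.3.** *Let $\Lambda$ be a finite Hermite design containing the full jets at two points $z,z'\in(0,1)^D$ that differ only in the first coordinate. Let $f_1\in\mathcal H$, $\lambda\in C(\Theta)$ and $\epsilon>0$. For small $h>0$, there are a set $\mathcal P_h$ of new points, of fixed cardinality, and a smooth function $\varphi_h$, such that:*

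*i) as $h\to0$, each point of $\mathcal P_h$ tends to $z$ or $z'$, and $\varphi_h$ stays bounded in $H^p$ and tends to $0$ uniformly. Moreover, $\varphi_h(x_D)$ vanishes near every site of $\Lambda$;*

*ii) $P_\theta^{\Lambda'\cup\mathcal P_h}(f_1+\varphi_h)\to P_\theta^{\Lambda'}f_1$ in $C^1$, for every $\Lambda'\subset\Lambda$ containing the two full jets;*

*iii) for small $h$, the observations $\Lambda\cup\mathcal P_h$ of $f_1+\varphi_h$ satisfy (3.3) and (3.4).*

*Proof.* For $n$ observations $y$ with Gram matrix $K_\theta$, put $J=(\theta^\circ/\theta_D)^{2\nu}$, which is proportional to $t_D$, and
$$Q=J\,y^\top K_\theta^{-1}y/\sigma_0^2,\qquad \Delta=\log\det(K_\theta/J).$$
Maximizing over $\sigma$ gives
$$-2\log\bar l=n\log Q+\Delta+\text{const},\tag{5.9}$$
and, when $\theta_D=\theta^\circ$,
$$2\log\bar l-2\log l(\cdot,\sigma_0)=n\Big(\frac Qn-1-\log\frac Qn\Big).\tag{5.10}$$

*Local observations.* For $\xi\in[0,\infty)^D$, define
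$$R_{z,h,\xi}(g)=h^{-\nu}\Big[g(z+h\xi)-\sum_{\alpha\in\{0,\dots,q\}^D}\frac{(h\xi)^\alpha}{\alpha!}\partial^\alpha g(z)\Big].$$
In the presence of the full jet at $z$, observing this functional is equivalent to observing the point $z+h\xi$. Its one-dimensional analogue at a point $a$ is $g\mapsto\int\phi\,g^{(p)}$, where
$$\phi(a+v)=h^{-\nu}\frac{(h\xi-v)^q}{q!}\mathbf 1_{\{0\le v\le h\xi\}},\qquad \|\phi\|_{L^1}=O(h^{1/2}),\qquad \|\phi\|_\infty=O(h^{-1/2}).$$
These one-dimensional functionals are bounded and tend to $0$ weakly. Since $1-\omega^{2p}(\theta_i^{-2}+\omega^2)^{-p}$ is integrable, Parseval's identity shows that the inner product of two of them is
$$t_i\int\phi\tilde\phi+O(\|\phi\|_{L^1}\|\tilde\phi\|_{L^1}).$$
It tends to $0$ if the base points differ or if the ratio of the scales tends to $0$. For a common base point and a common scale, it tends to $t_i\beta(\xi,\tilde\xi)$, where
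$$\beta(\xi,\tilde\xi)=\frac1{(q!)^2}\int_0^{\min(\xi,\tilde\xi)}(\xi-v)^q(\tilde\xi-v)^q\,dv .$$

Expand the tensor product of the one-dimensional Taylor formulas. Up to $o(1)$ in norm, $R_{z,h,\xi}$ is the sum over $i$ of the one-dimensional functional in position $i$, tensored with the evaluations at $z_l$, $l\ne i$. These summands tend to $0$ weakly and are asymptotically orthogonal.

Let $\xi^0=(0,\dots,0,1)$ and $\gamma(\theta)=k((z_1-z_1')/\theta_1)$. We use two kinds of groups of observations.

A *single* is $R_{z,h,\xi^0}$. Its limiting variance is $t_D\beta(1,1)$. We choose its observed value so that it contributes $1$ to $Q$. It contributes a constant to $\Delta$.

A *pair* is $(R_{z,h,\xi^0},R_{z',h,\xi})$ with $0<\xi_D<1$. Its limiting Gram matrix is
$$\begin{pmatrix}t_D\beta(1,1)&t_D\gamma\,\beta(1,\xi_D)\\ t_D\gamma\,\beta(1,\xi_D)&\sum_it_i\beta(\xi_i,\xi_i)\end{pmatrix}.$$
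The Schur complement of the first entry is $t_D\beta(\xi_D,\xi_D)(1+u)$, where
$$u=-a_0\gamma^2+\sum_{i<D}a_i\frac{t_i}{t_D},\qquad a_0=\frac{\beta(1,\xi_D)^2}{\beta(1,1)\beta(\xi_D,\xi_D)},\qquad a_i=\Big(\frac{\xi_i}{\xi_D}\Big)^{2\nu}.$$
The coefficient $a_0$ tends to $0$ as $\xi_D\to0$ and to $1$ as $\xi_D\to1$. So all values $a_0\in(0,1)$ and $a_1,\dots,a_{D-1}>0$ are attained. Let $\mathcal U$ be the corresponding set of functions $u$. We give the value $0$ to the first member of the pair and a free value to the second. Up to a constant, the pair then contributes
$$\log(1+u)+\frac e{1+u}\tag{5.11}$$
to $Q+\Delta$, where $u\in\mathcal U$ and $e\ge0$ are arbitrary.

Take finitely many groups, and place the $j$-th one at scale $h^j$. Let $\mathcal P_h$ be the set of their points. For small $h$, the last coordinates of these points are distinct and differ from $z_D$. Around the last coordinate of each point of group $j$, put a smooth bump whose height is $h^{j\nu}$ times the prescribed value, and whose width is a small fixed multiple of $h^j$. The sum $\varphi_h$ of these bumps satisfies i) and gives the prescribed values to the functionals $R$.

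These functionals tend to $0$ weakly. So $R(f_1)\to0$, their representers tend to $0$ in $C^1$, and their inner products with the elements of $\Lambda$ tend to $0$. The full Gram matrix therefore converges to an invertible block diagonal matrix. This proves ii). It also shows that, in the limit, each group adds its own contribution to $Q$ and to $\Delta$.

*Density.* We claim that finite sums of functions (5.11), plus constants, are dense in $C(\Theta)$. Fix $m\ge1$. For $\eta\in(0,1]$, consider the vectors of $\mathbb R^m$ formed by the Taylor coefficients of orders $1,\dots,m$, at $x=0$, of $\log(1+\eta x)$ and of $1/(1+\eta x)$.

The convex cone generated by these vectors is $\mathbb R^m$. Otherwise, some nonzero $(v_1,\dots,v_m)$ would have a nonnegative inner product with all of them. The polynomial $F(\eta)=-\sum_jv_j(-\eta)^j/j$ would then satisfy $F\ge0$ and $-\eta F'\ge0$ on $(0,1]$. As $F(0)=0$, this forces $F=0$, a contradiction.

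Hence, for every real $b$, there are finitely many $\eta_j\in(0,1]$ and $d_j,e_j\ge0$ such that
$$\sum_j\Big(d_j\log(1+\eta_jx)+\frac{e_j}{1+\eta_jx}\Big)=\text{const}+bx^m+O(x^{m+1}).$$
Substitute $x=su$, with $u\in\mathcal U$ and $s>0$ small, and multiply by $s^{-m}$. Replace each $d_js^{-m}$ by the positive integer $\lfloor d_js^{-m}\rfloor+1$, which changes the sum by $O(s)$. Since $s\eta_ju\in\mathcal U$, the result is a finite sum of functions (5.11). It equals $\text{const}+bu^m+O(s)$.

The coefficients of $u$ range over an open set. So the powers $u^m$ span all homogeneous polynomials of degree $m$ in $\gamma^2,t_1/t_D,\dots,t_{D-1}/t_D$. These $D$ functions separate the points of $\Theta$, because $\gamma$ is positive and strictly increasing in $\theta_1$. The claim follows from the Stone–Weierstrass theorem.

*Choice of the groups.* By the claim, we can choose pairs so that the limiting quantities $Q_1,\Delta_1$ of $\Lambda$ together with these pairs satisfy $|Q_1+\Delta_1+2\lambda-\text{const}|<\epsilon$. Let $n_1$ be the number of observations so far. Add $M$ singles, so that $n=M+n_1$ and, in the limit, $Q=M+Q_1$. Then (5.9) equals $\text{const}+Q_1+\Delta_1+O(1/M)$, and (5.10) is $O(1/M)$. Taking $M$ large and then $h$ small proves iii). ■

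## 6. Conclusion.

For product Matérn kernels of half-integer smoothness $\nu\ge3/2$ in dimension at least two, the limits obtained in [2] have no counterpart at finite correlation lengths that is valid for all designs. On a compact set of lengths, the normalized DGSM, the leave-one-out error and the shape of the profile log-likelihood can be prescribed independently, to any accuracy. The required perturbation of the function can be made small in every Sobolev norm of order below $\nu+1/2$, and this order is optimal.

A guarantee for selection by correlation lengths must therefore use more information, such as the geometry of the design or a bound on the RKHS norm of the function. Our designs are clustered at many scales, and we give no bound on their size. The results do not cover random or quasi-uniform designs, nor the squared exponential kernel. It would be interesting to know how the attainable behaviors shrink when the number of points or the mesh ratio is bounded.
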